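# Which Penalties Can Be Tracked in Distributed Optimization with Global Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai, La, Zhang and Battou handle global constraints with a quadratic penalty, which each agent evaluates at a consensus-based estimate of the constraint values. We determine what happens when the quadratic is replaced by any convex nondecreasing penalty. (a) With diminishing step sizes, the algorithm solves every penalized problem if and only if the penalty is differentiable. Exact penalties fail on every fixed network, even without noise. (b) With a constant step size, the worst-case cost of tracking is a modulus of the derivative of the penalty. It is the modulus of continuity on switching networks and, up to a logarithm, the second modulus of smoothness on fixed networks. (c) For the original constrained problem, the best accuracy after $T$ iterations, over all penalties and constant step sizes, is $\Theta(T^{-1/3})$ on switching networks, and the quadratic attains it. On fixed networks the quadratic still gives $\Theta(T^{-1/3})$, but the optimum is $T^{-2/5}$, up to a factor $(\log T)^{1/5}$.

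**Keywords:** Distributed optimization, dynamic consensus, exact penalty, lower bounds, stochastic optimization.

## I. Introduction

Subsystems that share a resource or an end-to-end requirement must satisfy constraints that none of them can evaluate alone. Mai, La, Zhang and Battou [1] proposed a simple method for such problems. Each agent tracks the global constraint values by dynamic consensus, turns its estimate into a price by differentiating a quadratic penalty, and takes a noisy subgradient step. No decision variables or multipliers are exchanged.

Their method solves a penalized approximation of the problem. They remark that the quadratic is chosen for ease of exposition and that a general penalty could be used. This suggests an attractive improvement. The penalty $\mu x^+$ is exact for a finite $\mu$ [2], and the method already accepts nonsmooth objectives and constraints. Does it then solve the original problem? If not, which penalties work, and which is best?

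The difficulty is that the estimates of different agents fluctuate differently, on the scale of the step size. A nonlinear price function turns different fluctuations into different average prices, and agents who pay different prices misallocate the resource. We quantify this effect for every penalty.

### A. Related Literature

Penalties driven by local estimates were studied by Li and Marden [3], whose work [1] extends. Tracking an aggregate is also the basis of algorithms for aggregative games and aggregative optimization [4]–[6]. These analyses assume that the gradients are Lipschitz in the tracked quantity. We know of no necessary condition on the penalty, and of no lower bound that holds for all penalties.

In centralized optimization, exact penalties are often smoothed so that methods for smooth functions can be applied [7], [8]. A centralized subgradient method converges without this smoothing.

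The closest phenomenon we know of is described by Liu et al. [9]. In a centralized primal-dual method, unbiased constraint samples become biased after passing through a positive part. They remove the bias by making the estimation error vanish. In our counterexamples the estimation error does vanish, and the bias remains.

Methods that exchange multipliers attain a saddle-point error of order $T^{-1/2}$ [10]. Our lower bounds concern penalty tracking and do not apply to them.

***Our contributions:*** Theorem 1 shows that differentiability is necessary and sufficient for convergence, and its necessity part covers a broad class of linear consensus filters. Theorem 2 identifies the worst-case error for each penalty. Theorem 3 gives the following worst-case accuracy for the original problem, with optimally tuned parameters.

| Penalty | Switching networks | Any fixed network |
|---|---|---|
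| exact | $\Theta(1)$ | $\Theta(1)$ |
| quadratic, as in [1] | $\Theta(T^{-1/3})$ | $\Theta(T^{-1/3})$ |
| best possible | $\Theta(T^{-1/3})$ | $T^{-2/5}$, up to $(\log T)^{1/5}$ |

The $T^{-2/5}$ upper bound uses three known devices: smoothing by Steklov means [11], comparing an iterate with an earlier one [12], and dyadic summation in the style of Young's integral [13].

**Notation:** We write $x^+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. Projection onto $\mathcal S$ and distance to $\mathcal S$ are $P_{\mathcal S}$ and $\mathsf d_{\mathcal S}$. We set $J=\mathbf 1\mathbf 1^{\mathsf T}/N$. The history before iteration $t$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

## II. Setup and Algorithm

There are $N\ge2$ agents and $K\ge1$ global constraints. The problem is

$$f^*=\min_{y\in\mathcal G}\ f(y):=\sum_i\phi_i(y_i)\quad\text{subject to}\quad g(y):=\sum_i g_i(y_i)\le0, \tag{1}$$

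where $\mathcal G=\prod_i\mathcal G_i$ and $\mathcal G_i=\{y_i\in\mathcal G_{i0}:c_{ik}(y_i)\le0\text{ for all }k\}$.

A *price function* is any nondecreasing $\psi:\mathbb R\to[0,\infty)$. Its *penalty* is $h(x)=\int_0^x\psi$. Up to a constant, every finite convex nondecreasing function arises this way, and $h$ is differentiable exactly when $\psi$ is continuous. With $\bar g=g/N$, the penalized problem is

$$\Phi^*=\min_{y\in\mathcal G}\ \Phi(y):=f(y)+N\sum_k h(\bar g_k(y)). \tag{2}$$

Its optimal set is $\mathcal Y^*$. The choice in [1] is $\psi(x)=\mu x^+$.

### A. The Algorithm

Starting from $e_i(0)=g_i(y_i(0))$, agent $i$ computes

$$z_i(t)=P_{\mathcal G_{i0}}\big(y_i(t)-\gamma_t(q_i(t)+V_i(t))\big), \tag{3a}$$

$$y_i(t+1)=P_{\mathcal G_{i0}}\Big(z_i(t)-\beta_i\sum_{k\in\mathcal K_{it}}\frac{c_{ik}^+(z_i(t))}{\|d_{ik}\|^2}d_{ik}\Big), \tag{3b}$$

$$e_i(t+1)=\sum_jw_{ij}(t)e_j(t)+g_i(y_i(t+1))-g_i(y_i(t)), \tag{3c}$$

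where

$$q_i(t)=\partial\phi_i(y_i(t))+\sum_k\psi(e_{ik}(t))\,\partial g_{ik}(y_i(t)).$$

Here $V_i(t)$ is measurement noise. The set $\mathcal K_{it}$ is a uniform sample of $s_i$ local constraints, independent of $\mathcal F_t$ and $V(t)$. The vector $d_{ik}$ is a subgradient of $c_{ik}$ at $z_i(t)$, and satisfied constraints contribute zero to (3b).

**Example.** Let $N=2$, $W(t)=J$, $\phi_1=-y_1$, $\phi_2=0$, $g_i=y_i$ and $\mathcal G_i=\mathcal G_{i0}=[-1,1]$, with no noise. Use the exact penalty, $\psi(x)=\mu$ for $x>0$ and $0$ otherwise, with any $\mu\ge2$. Both (1) and (2) have the solution $(1,-1)$. Start at $(-1,0)$ with any nonincreasing step sizes $\gamma_t\le1$.

We claim that $y_1(t)\le0$ and $y_2(t)=0$ for all $t$. This holds for $t\le1$. If it holds up to $t\ge1$, then

$$2e_1(t)=2y_1(t)-y_1(t-1),\qquad 2e_2(t)=y_1(t-1)\le0 .$$

So agent 2 stays put, and agent 1 steps up only if $e_1(t)\le0$. If its previous step was upward, then $y_1(t)+\gamma_t\le2e_1(t)\le0$. If its previous step was downward, then $y_1(t)\le-\gamma_t$. This proves the claim.

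Agent 1 always retreats just before agent 2 would see a violation, and the optimality gap never falls below 1.

### B. Assumptions

**Assumption 1.** For a constant $L\ge12$, the following hold.

a. Each $\mathcal G_{i0}$ is compact and convex, with diameter at most $L$. The initial point is deterministic and lies in $\mathcal G$, and $|e_{ik}(0)-e_{jk}(0)|\le L$.

b. The functions $\phi_i$, $g_{ik}$ and $c_{ik}$ are convex and $L$-Lipschitz.

c. We have $\beta_i(2-s_i\beta_i)\ge1/L$, and $\mathsf d^2_{\mathcal G_i}(z)\le L\,\mathbb E\sum_{k\in\mathcal K_{it}}c^+_{ik}(z)^2$ for all $z\in\mathcal G_{i0}$.

d. We have $\mathbb E_tV(t)=0$ and $\mathbb E_t\|V(t)\|^2\le L^2$.

**Assumption 2.** Each $W(t)=[w_{ij}(t)]$ is doubly stochastic with a positive diagonal, and its nonzero entries are at least $w_{\min}$. The union of the graphs of any $Q$ consecutive matrices is strongly connected.

These follow [1], with compactness, a feasible start and a positive diagonal added. The next assumption is needed only for statements about (1).

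**Assumption 3.** Problem (1) is feasible, and $f(y)+\frac12\|g^+(y)\|_1\ge f^*$ on $\mathcal G$.

This holds if (1) has a Lagrange multiplier with entries at most $1/2$, which is a normalization of the objective. We measure accuracy for (1) by the convex function

$$U(y)=f(y)-f^*+\|g^+(y)\|_1 .$$

On $\mathcal G$, Assumption 3 gives $|f-f^*|\le U$ and $\|g^+\|_1\le2U$.

An *instance* consists of a problem, a noise process and an initial point. Worst cases are suprema over instances with given $N,K,L$. On a *fixed network*, $W(t)\equiv W$ is given. On *switching networks*, the supremum also runs over all sequences satisfying Assumption 2 with given $Q\ge2$ and $w_{\min}\le1/N$.

Constants $c,C>0$ and $\sigma\in(0,1)$ depend only on $N,K,L,Q,w_{\min}$, and on $W$ if it is fixed. In particular, they do not depend on $\psi$.

All our counterexamples have $V=0$, $\mathcal G_i=\mathcal G_{i0}$ and one global constraint. For $K>1$, the other constraint functions are set to zero.

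### C. Preliminaries

We use two known facts. Under Assumption 2, products of the weight matrices mix geometrically [14]:

$$\|W(t)\cdots W(s)-J\|\le C\sigma^{t-s}. \tag{4}$$

Under Assumption 1, Polyak's feasibility step [15] satisfies, for all $w_i\in\mathcal G_i$ [1, Lemma 7],

$$\|y_i(t+1)-w_i\|^2\le\|z_i(t)-w_i\|^2-L^{-3}\sum_{k\in\mathcal K_{it}}c_{ik}^+(z_i(t))^2 . \tag{5}$$

Let $\mathbf e(t)$ and $\mathbf g(t)$ be the $N\times K$ matrices with rows $e_i(t)$ and $g_i(y_i(t))$. By (3c), $J\mathbf e(t)=J\mathbf g(t)$. Define

$$\xi(t)=(I-J)\mathbf e(t),\qquad \rho_t=\mathsf d_{\mathcal G}(y(t)),$$

so that $e_{ik}(t)=\bar g_k(y(t))+\xi_{ik}(t)$. The effect of unequal prices is measured by

$$R_t(w)=\sum_{i,k}\big[\psi(e_{ik}(t))-\psi(\bar g_k(y(t)))\big]\big[g_{ik}(w_i)-g_{ik}(y_i(t))\big].$$

**Lemma 1.** *Under Assumptions 1 and 2, every $\mathcal F_t$-measurable $w\in\mathcal G$ satisfies*

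$$\mathbb E_t\|y(t+1)-w\|^2\le\|y(t)-w\|^2+2\gamma_t\big[\Phi(w)-\Phi(y(t))+R_t(w)\big]+C\gamma_t^2(1+\|q(t)\|^2). \tag{6}$$

*Moreover, $\|\xi(t)\|\le C$, and with $b_t=\sum_{s\le t}\sigma^{t-s}\gamma_s(1+\|q(s)\|_{\rm rms})$,*

$$\|\rho_t\|_{\rm rms}+\|y(t+1)-y(t)\|_{\rm rms}\le Cb_t,\qquad\|\xi(t)\|_{\rm rms}\le C(\sigma^t+b_t). \tag{7}$$

*Proof.* Convexity and $\psi\ge0$ give

$$\langle q(t),w-y(t)\rangle\le f(w)-f(y(t))+N\sum_k\psi(\bar g_k(y(t)))\big[\bar g_k(w)-\bar g_k(y(t))\big]+R_t(w).$$

Since $\psi(x)\in\partial h(x)$, the right side is at most $\Phi(w)-\Phi(y(t))+R_t(w)$. By (5) and nonexpansiveness, $\|y(t+1)-w\|\le\|y(t)-\gamma_t(q(t)+V(t))-w\|$. Expanding the square proves (6).

Taking $w_i=P_{\mathcal G_i}(z_i(t))$ in (5) and using Assumption 1-c gives

$$\|\rho_{t+1}\|_{\rm rms}\le\sqrt{1-L^{-4}}\,\big(\|\rho_t\|_{\rm rms}+\|z(t)-y(t)\|_{\rm rms}\big).$$

Taking $w=P_{\mathcal G}(y(t))$ gives $\|y(t+1)-y(t)\|\le\|z(t)-y(t)\|+2\rho_t$. Since $\|z(t)-y(t)\|\le\gamma_t\|q(t)+V(t)\|$ and $\rho_0=0$, the first part of (7) follows.

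Finally, $\xi(t+1)=W(t)\xi(t)+(I-J)(\mathbf g(t+1)-\mathbf g(t))$. By (4),

$$\|\xi(t)\|\le C\sigma^t+C\sum_{s<t}\sigma^{t-s}\|y(s+1)-y(s)\|.$$

This gives the remaining claims after increasing $\sigma$. ∎

Write $\Delta^1_s\psi(x)=\psi(x+s)-\psi(x)$ and $\Delta^2_s\psi(x)=\psi(x+s)-2\psi(x)+\psi(x-s)$. The first and second moduli of $\psi$ are

$$\omega_m(\gamma)=\sup\{|\Delta^m_s\psi(x)|:x\in\mathbb R,\ 0<s\le\gamma\},\qquad m=1,2 .$$

The following smoothing lemma is classical [11].

**Lemma 2.** *Let $\psi\le1$, and let $\omega\in(0,1]$ satisfy $\omega\ge\omega_2(\gamma)$. There is a function $\tilde\psi$ such that $|\psi-\tilde\psi|\le\omega/2$, $0\le\tilde\psi'\le2\sqrt\omega/\gamma$, and $\tilde\psi'$ is $(\omega/\gamma^2)$-Lipschitz. In particular, $\omega_1(\gamma)\le3\sqrt\omega$.*

*Proof.* Put $\tilde\psi(x)=\gamma^{-2}\int_{-\gamma}^\gamma(\gamma-|s|)\psi(x+s)\,ds$. Then

$$\tilde\psi(x)-\psi(x)=\gamma^{-2}\int_0^\gamma(\gamma-s)\Delta_s^2\psi(x)\,ds,$$

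and $\tilde\psi'$ is absolutely continuous with derivative $\gamma^{-2}\Delta^2_\gamma\psi$. For the slope bound, take $s=\gamma/\sqrt\omega$ in

$$1\ge\tilde\psi(x+s)-\tilde\psi(x)\ge s\tilde\psi'(x)-\omega s^2/(2\gamma^2).\qquad∎$$

## III. Convergence Analysis

We first decide which penalties give convergence. We then find the error of each penalty, and finally optimize over penalties in Theorem 3.

The failure in the Example is not specific to (3c). Consider any linear filter

$$\mathbf e(t)=\sum_{m=0}^tA_m\,\mathbf g(t-m),\qquad A_0\mathbf 1=\mathbf 1,\quad A_m\mathbf 1=0\ \ (m\ge1), \tag{8}$$

whose coefficients decay geometrically. On a fixed network, (3c) has this form with $A_0=I$ and $A_m=W^m-W^{m-1}$. Variants with any fixed number of consensus rounds per iteration also have this form. We call the filter *imperfect* if some $A_m$ has two different rows, that is, if two agents can ever disagree.

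**Theorem 1.** *Let $\psi$ be any price function.*

*(i) Suppose that $\psi$ is continuous, Assumptions 1 and 2 hold, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Then $\mathsf d_{\mathcal Y^*}(y(t))\to0$ with probability 1.*

*(ii) Suppose that $\psi$ is discontinuous and that the estimates come from an imperfect filter (8), such as (3c) on any fixed network. Then there are $\kappa>0$ and a noise-free piecewise linear problem on boxes with the following property. For all step sizes with $\gamma_0\le1/2$, $1-\kappa\le\gamma_{t+1}/\gamma_t\le1$ and $\gamma_t\to0$, there is an initial point from which $y(t)$ converges to a point outside $\mathcal Y^*$.*

Part (ii) covers $\gamma_t=(t+t_1)^{-a}$ for $a\in(1/2,1]$ and large $t_1$.

*Proof.* (i) By Lemma 1, the estimates stay in a compact interval. Hence $q(t)$ is bounded, and $\psi$ is uniformly continuous on that interval. By (7),

$$\sum_t\mathbb E\big[\rho_t^2+\|y(t+1)-y(t)\|^2+\|\xi(t)\|^2\big]<\infty .$$

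Almost surely, these three quantities tend to zero, and so does $\sup_{w\in\mathcal G}|R_t(w)|$.

Let $v_t=\mathsf d^2_{\mathcal Y^*}(y(t))$. Since $|v_{t+1}-v_t|\le C\|y(t+1)-y(t)\|$, the martingale $\sum_t(v_{t+1}-\mathbb E_tv_{t+1})$ converges. Thus (6) with $w=P_{\mathcal Y^*}(y(t))$ gives, almost surely,

$$v_{t+1}\le v_t-2\gamma_t\big[\Phi(y(t))-\Phi^*-o(1)\big]+\zeta_t,\qquad\textstyle\sum_t\zeta_t\text{ convergent}.$$

Fix $\eta>0$. By compactness and $\rho_t\to0$, the bracket is bounded below by a positive number at all large $t$ with $v_t\ge\eta$. Hence $v_t<\eta$ infinitely often. If $v_t\ge\eta$ and $s<t$ is the last time with $v_s<\eta$, then $v_t\le v_{s+1}+\sum_{s<j<t}\zeta_j\le\eta+o(1)$. Therefore $v_t\to0$.

(ii) We first construct a periodic input that one agent sometimes sees as positive and another never does.

Let $a_i(m)$ be row $i$ of $A_m$, with $a_i(m)=0$ for $m<0$, and regard $a_i$ as an element of $\ell^2(\mathbb Z;\mathbb R^N)$. Relabel the agents so that $a_1$ has the largest norm and $a_2\ne a_1$. The row sums in (8) show that $a_2$ is not a translate of $a_1$. So its inner product with each translate of $a_1$ is less than $\|a_1\|^2$. These inner products tend to zero for distant translates. Hence they are all at most $\|a_1\|^2-4\eta$ for some $\eta>0$.

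For an integer $M$, let $\Gamma$ have period $H=2M$, with

$$\Gamma(t)=a_1(M-t)^{\mathsf T}-(\|a_1\|^2-2\eta)\mathbf 1,\qquad0\le t<H .$$

With $\tau_k=M+kH$, the response of (8) to $\Gamma$ is

$$\hat e_i(t)=\sum_{k\ge0}\sum_{m=0}^M\langle a_i(t-\tau_k+m),a_1(m)\rangle-\|a_1\|^2+2\eta .$$

The $k$th term decays geometrically in $|t-\tau_k|$. Keeping only the nearest $\tau_k$ and extending its inner sum to infinity therefore changes $\hat e_i(t)$ by $o(1)$ as $M\to\infty$, uniformly in $t$. Fix $M$ so large that

$$\hat e_1(\tau_k)\ge\eta\ \text{ for all }k,\qquad\hat e_2(t)\le-\eta\ \text{ for all }t .$$

Next we make the algorithm generate this input. Let $\psi$ have a jump of size $\chi>0$ at $\ell$. Put $p_1=\psi(\ell-)+\chi/(8H)$, and $p_i=\psi(\ell-)$ for $i\ge2$. Agent $i$ has variables $(x_i,u_i)$, where $u_i\in[0,1]^H$ is indexed modulo $H$, $x_1\in[0,1]$, $x_2\in[-1,0]$, and $x_i=0$ for $i\ge3$. Define

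$$\phi_i=-\kappa p_ix_i+\sum_ju_{ij}+2\max_j(u_{ij}-u_{i,j+1}),\qquad g_i=\ell+\kappa\Big(x_i+\sum_j\Gamma_i(j)u_{ij}\Big).$$

Start with $u_{i0}=\gamma_0$ and all other variables zero. For small $\kappa$, we prove the following by induction, with implied constants independent of $t$, $\kappa$ and the step sizes:

- The vector $u_i(t)$ equals $\gamma_t(1+O(\kappa))$ in coordinate $t\bmod H$ and is zero elsewhere.
- We have $x_2(t)=0$ and $0\le x_1(t)\le\kappa\gamma_t\chi/2$.

If these hold up to time $t$, then $\mathbf g(s)=\ell\mathbf 1+\kappa\gamma_s(\Gamma(s)+O(\kappa))$ for $s\le t$. Since $1\le\gamma_{t-m}/\gamma_t\le(1-\kappa)^{-m}$ and $A_m$ decays geometrically,

$$\mathbf e(t)=\ell\mathbf 1+\kappa\gamma_t(\hat e(t)+O(\kappa)).$$

For small $\kappa$, all prices therefore lie between $\psi(\ell-)-\chi/(8H)$ and $\psi(\ell+1)$. Also $e_2(t)<\ell$, and $e_1(t)>\ell$ if $t$ is one of the $\tau_k$.

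The $u_i$-gradient of $\phi_i$ is $3$ in coordinate $t$, $-1$ in coordinate $t+1$, and $1$ elsewhere. The price changes each entry by at most $\kappa\psi(\ell+1)\max_{i,j}|\Gamma_i(j)|$. After projection, the first claim holds at $t+1$.

Agent 2 pays at most $p_2$, so $x_2$ stays at its upper bound $0$. The variable $x_1$ gains at most $\kappa\gamma_t\chi/(4H)$ in step $t$. At $t=\tau_k$ it is pushed down by at least $7\kappa\gamma_t\chi/8$, which resets it to $0$. So $x_1(t+1)$ is at most the sum of $H$ gains, each made with a step size at most $2\gamma_{t+1}$. This completes the induction.

Thus $y(t)\to0$. Changing $(x_1,x_2)$ from $(0,0)$ to $(1,-1)$ preserves $g$ and lowers $f$, so $0\notin\mathcal Y^*$. ∎

We now return to (3c) and take a constant step size $\gamma\in(0,1/2]$. As in [1], we evaluate the average

$$\tilde x_T=\frac1T\sum_{t<T}P_{\mathcal G}(y(t)).$$

Write $\mathsf A_\tau[X_t]=\frac1T\sum_{t=\tau}^{\tau+T-1}\mathbb EX_t$. Cancelling common terms gives

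$$\big|\mathsf A_\tau[X_{t+n}]-\mathsf A_\tau[X_t]\big|\le\frac{2n}T\sup_{t\ge\tau}\mathbb E|X_t| . \tag{9}$$

Two elementary instances with $g\equiv0$ will be used in all lower bounds. For $\phi_1=|y_1|$ on $[-1,1]$, the iterates can alternate between $3\gamma/4$ and $-\gamma/4$, starting from the former. For $\phi_1=-y_1\min\{1,1/(\gamma T)\}$ on $[0,1]$, started at $0$, the average is at most $1/2$. Hence the worst-case error, measured by either $\Phi-\Phi^*$ or $U$, is at least

$$\max\Big\{\frac\gamma4,\ \frac12\min\Big\{1,\frac1{\gamma T}\Big\}\Big\}. \tag{10}$$

The next lemma converts a finite difference of $\psi$ into a permanent error.

**Lemma 3.** *Let $m=2$ and $W(t)\equiv W$, or let $m=1$ and let $W(t)$ alternate $J,I,J,I,\dots$. Let $\ell\in\mathbb R$ and $0<s\le\gamma$.*

*(a) If $\psi\le1$, some instance satisfying Assumption 1 has $\Phi(\tilde x_T)-\Phi^*\ge\frac14|\Delta_s^m\psi(\ell)|$ for all $T$.*

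*(b) If $s=\gamma$, $\ell\le1$ and $\psi(\ell)\le1/2$, some instance satisfying Assumptions 1 and 3 has $U(\tilde x_T)\ge\frac14\min\{1,\Delta_\gamma^m\psi(\ell)\}$ for all $T$.*

*Proof.* Let $\iota$ be the first unit vector of $\mathbb R^N$, and put $e^1=\ell\mathbf 1+s\iota$.

- For $m=2$, put $e^0=\ell\mathbf 1-s\iota$ and $v=s(\iota+W\iota)$.
- For $m=1$, put $e^0=\ell\mathbf 1$ and $v=s\iota$.

In both cases $W(0)e^0+v=e^1$ and $W(1)e^1-v=e^0$. So if $\mathbf g(t)$ alternates between $e^0$ and $e^0+v$, then $\mathbf e(t)$ alternates between $e^0$ and $e^1$. Define

$$\lambda_i^j=\psi(e_i^j),\qquad p_i=\min\Big\{1,\frac{\lambda_i^0+\lambda_i^1}2\Big\},\qquad\theta_i=\frac{v_i}\gamma-(p_i-\lambda_i^0).$$

Then $0\le p_i-\lambda_i^0\le1$ and $\theta_i\in[-1,2]$. For $i\ge2$ we have $p_i=\lambda_i^0=\lambda_i^1=\psi(\ell)$. In case (b), $v_1\ge\gamma$, so all $\theta_i\ge0$.

Agent $i$ has variables $(x_i,u_i)\in[-10,1]\times[0,1]$, except that $x_1$ is restricted to $[0,1]$ if $p_1>p_2$. Let

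$$\phi_i=-p_ix_i-(1+\theta_i\lambda_i^0)u_i+3(u_i-\gamma/2)^+,\qquad g_i=e_i^0+x_i+\theta_iu_i,$$

and start at the origin. Assumption 1 holds with $L=12$.

At the origin, $q_i=(\lambda_i^0-p_i,-1)$. The agent moves to $(\gamma(p_i-\lambda_i^0),\gamma)$, where $g_i=e_i^0+v_i$. At that point,

$$q_i=\big(\lambda_i^1-p_i,\ 2+\theta_i(\lambda_i^1-\lambda_i^0)\big).$$

The second entry is at least $1$, so $u_i$ returns to $0$. If $p_i=(\lambda_i^0+\lambda_i^1)/2$, the first entry equals $p_i-\lambda_i^0$, so $x_i$ returns to $0$. Otherwise $i=1$, we are in case (b), and $p_1=1>p_2$. The first entry is then larger, and the projection returns $x_1$ to $0$. The trajectory therefore has period two.

At $\tilde x_T$ we have $0\le x_1\le1/2$ and $x_2=0$. Move $x_1$ and $x_2$ by $1/2$ in opposite directions, raising the one with the larger $p_i$. This stays in $\mathcal G$, preserves $g$, and lowers $f$ by $|p_1-p_2|/2$. In case (a), $p_1-p_2=\frac12\Delta_s^m\psi(\ell)$, which proves the claim.

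In case (b), $p_1-p_2\ge\frac12\min\{1,\Delta_\gamma^m\psi(\ell)\}$. It remains to check Assumption 3, which also gives $U\ge0$ on $\mathcal G$. When $x_2=\dots=x_N=-10$, we have $g\le11-7N<0$. So any violation can be removed by lowering these variables, at cost $\psi(\ell)\le1/2$ per unit. ∎

We turn to upper bounds, and suppose that $\psi\le1$. Then $\|q(t)\|\le C$ and $\Phi$ is $C$-Lipschitz. By (7), $\rho_t$ and $y(t+1)-y(t)$ have rms norm at most $C\gamma$. The same holds for $\xi(t)$ at all $t\ge t_0$, for some integer $t_0\le C/\gamma$. Subadditivity of $\omega_1$ gives

$$|R_t(w)|\le C\omega_1(\gamma)\big(1+\|\xi(t)\|/\gamma\big)\|y(t)-w\| . \tag{11}$$

This bound suffices for switching networks. For fixed networks we need cancellation over time. It comes from the fact that, on average, the iterates move only $O(\gamma\sqrt n)$ in $n$ steps.

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold and $\psi\le1$. For $\tau\ge t_0$ and $1\le n\le\gamma T$,*

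$$\mathsf A_\tau\big[\|y(t+n)-y(t)\|^2\big]\le Cn\gamma^2\exp\big(n\,\omega_1(\gamma)^2\big).$$

*Proof.* Let $w_t=P_{\mathcal G}(y(t))$ and $D_j=\mathsf A_\tau[\|y(t+j)-w_t\|^2]$, so that $D_0\le C\gamma^2$. For $j\le\gamma T$, (9) applied to $\Phi(y(t))-\Phi^*$ gives

$$\mathsf A_\tau[\Phi(w_t)-\Phi(y(t+j))]\le C\gamma+Cj/T\le C\gamma .$$

By (11) and the Cauchy–Schwarz inequality, $\mathsf A_\tau[R_{t+j}(w_t)]\le C\omega_1(\gamma)\sqrt{D_j}$. Now apply (6) at time $t+j$ with $w=w_t$:

$$D_{j+1}\le D_j+C\gamma\,\omega_1(\gamma)\sqrt{D_j}+C\gamma^2\le\big(1+\omega_1(\gamma)^2\big)D_j+C\gamma^2 .$$

Iterate this, and bound the left side of the claim by $2D_n+2D_0$. ∎

**Theorem 2.** *Let $\psi\le1$, $\gamma\le1/2$ and $T\ge1/\gamma$. Let $\mathcal E$ be the worst case of $\mathbb E\Phi(\tilde x_T)-\Phi^*$ under Assumptions 1 and 2, and put $\mathcal E_0=\frac1{\gamma T}+\gamma$.*

*(i) On switching networks,*
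$$c\big(\mathcal E_0+\omega_1(\gamma)\big)\le\mathcal E\le C\big(\mathcal E_0+\omega_1(\gamma)\big).$$

*(ii) On every fixed network,*
$$c\big(\mathcal E_0+\omega_2(\gamma)\big)\le\mathcal E\le C\Big(\mathcal E_0+\omega_2(\gamma)\log\frac3{\omega_2(\gamma)}\Big).$$

*Proof.* The lower bounds follow from (10) and Lemma 3(a).

For the upper bounds, fix $y^*\in\mathcal Y^*$ and sum (6) over $t<T$. Using convexity, $\mathbb E\rho_t\le C\gamma$, and (9) with $|R_t|\le C$, we obtain

$$\mathbb E\Phi(\tilde x_T)-\Phi^*\le C\mathcal E_0+\mathsf A[R_t(y^*)], \tag{12}$$

where $\mathsf A=\mathsf A_{t_0}$. Together with (11), this proves (i).

For (ii), let $\omega=\max\{\omega_2(\gamma),\gamma^2\}\le1$ and take $\tilde\psi$ from Lemma 2. Taylor's formula gives

$$\big|R_t(y^*)-\langle F_0(y(t)),\xi(t)\rangle\big|\le C\omega\big(1+\|\xi(t)\|^2/\gamma^2\big),$$

where $F_0(y)$ is the matrix with entries $\tilde\psi'(\bar g_k(y))\,[g_{ik}(y_i^*)-g_{ik}(y_i)]$.

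On a fixed network, $\xi(t)$ is the increment of a process. Indeed, set

$$r(t)=\mathbf e(t)-\mathbf g(t)=\xi(t)-(I-J)\mathbf g(t).$$

Then (3c) gives $r(t+1)-r(t)=-(I-W+J)\xi(t)$, and $I-W+J$ is invertible by (4). Put $F_t=-(I-W+J)^{-\mathsf T}F_0(y(t))$ and

$$S(n)=\frac1n\,\mathsf A\big[\langle F_t,\ r(t+n)-r(t)\rangle\big].$$

Then

$$\mathsf A[R_t(y^*)]\le S(1)+C\omega . \tag{13}$$

Lemma 2 and $\omega\ge\gamma^2$ imply

$$\|F_t\|\le\frac{C\sqrt\omega}\gamma,\qquad\|F_{t+n}-F_t\|\le\frac{C\omega}{\gamma^2}\|y(t+n)-y(t)\|. \tag{14}$$

Let $n_*$ be the largest power of two not exceeding $\min\{1/\omega,\gamma T\}$. We have $\omega_1(\gamma)^2\le9\omega$. So for $1\le n\le n_*$ and $\tau\ge t_0$, Lemma 4 and the second expression for $r(t)$ give

$$\mathsf A_\tau\big[\|y(t+n)-y(t)\|^2+\|r(t+n)-r(t)\|^2\big]\le Cn\gamma^2 . \tag{15}$$

We compare consecutive dyadic scales through the identity

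$$2nS(2n)=nS(n)+\mathsf A\big[\langle F_{t+n},r(t+2n)-r(t+n)\rangle\big]-\mathsf A\big[\langle F_{t+n}-F_t,\ r(t+2n)-r(t+n)\rangle\big].$$

For $t\ge t_0$ we have $\mathbb E|\langle F_t,r(t+n)-r(t)\rangle|\le Cn$. By (9), the middle term is therefore within $Cn^2/T$ of $nS(n)$. By (14), (15) and Cauchy–Schwarz, the last term has absolute value at most $Cn\omega$. Hence

$$|S(2n)-S(n)|\le C(\omega+n/T).$$

At the largest scale, (14) and (15) give $|S(n_*)|\le C\sqrt{\omega/n_*}\le C(\omega+1/n_*)$. Summing over $n=1,2,4,\dots,n_*/2$ yields

$$|S(1)|\le C\Big(\omega\log\frac3\omega+\frac{n_*}T+\frac1{n_*}\Big)\le C\Big(\omega\log\frac3\omega+\mathcal E_0\Big).$$

Insert this into (12) and (13), and use $\gamma^2\log(3/\gamma^2)\le C\gamma$. ∎

We can now state the main result. To approximate (1), the price must rise steeply near zero. Since it is nonnegative, it must bend somewhere, and Lemma 3 turns that bend into an error.

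**Theorem 3.** *Let $\epsilon=\epsilon(\psi,\gamma,T)$ be the worst case of $\mathbb EU(\tilde x_T)$ under Assumptions 1–3. The lower bounds below hold for all $T\ge1$ and $\gamma\in(0,1/2]$, and the upper bounds hold for all large $T$.*

*(i) On switching networks, every price function has $\epsilon\ge\frac18T^{-1/3}$. The price $\psi(x)=\mu x^+$ of [1], with $\mu=T^{1/3}$ and $\gamma=T^{-2/3}$, has $\epsilon\le CT^{-1/3}$.*

*(ii) On every fixed network, every price function has $\epsilon\ge\frac18T^{-2/5}$. The choice*

$$h(x)=x^+-\delta\arctan(x^+/\delta),\qquad\delta=T^{-2/5}(\log T)^{1/5},\qquad\gamma=\frac1{\delta T}$$

*has $\epsilon\le CT^{-2/5}(\log T)^{1/5}$.*

*(iii) On every fixed network, let $\psi(x)=\mu x^\alpha$ for $x>0$ and $\psi(x)=0$ otherwise, with any $\mu>0$ and $\alpha\ge0$. Then $\epsilon\ge\frac18T^{-\alpha/(2\alpha+1)}$. In particular, the exact penalty has $\epsilon\ge\frac18$, and the quadratic has $\epsilon\ge\frac18T^{-1/3}$.*

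*Proof.* **Lower bounds.** We may assume $\epsilon<1/4$. By (10),

$$\frac1{2\epsilon T}\le\gamma\le4\epsilon . \tag{16}$$

We claim that

$$\psi(-4\epsilon)\le\tfrac14,\qquad\psi(2\epsilon)>\tfrac12 . \tag{17}$$

If the first inequality fails, take $\phi_i=-y_i/4$ and $g_i=y_i-4\epsilon$ on $[0,1]$. If the second fails, take $\phi_i=-\psi(2\epsilon)y_i$ and $g_i=y_i+2\epsilon$ on $[-1,1]$. In each case $f-f^*=-pg$ for some $p\in[0,1/2]$, so Assumption 3 holds. The algorithm started at $0$ never moves, and $U(0)\ge N\epsilon>\epsilon$. This contradiction proves (17).

For $j\in\mathbb Z$, let $\psi_j=\psi(-4\epsilon+j\gamma)$ and $D_j=\psi_{j+1}-\psi_j$. Let $n$ be the first index with $\psi_n>1/2$. By (16) and (17), $1\le n\le10\epsilon/\gamma$, and some $j_*\in\{0,\dots,n-1\}$ has $D_{j_*}\ge1/(4n)$. Lemma 3(b) applies at $\ell=-4\epsilon+j\gamma$ for every $j<n$.

On switching networks it gives $D_{j_*}\le4\epsilon$. Hence $\gamma\le160\epsilon^2$, and (16) yields $320\,\epsilon^3T\ge1$.

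On a fixed network it gives $D_j-D_{j-1}\le4\epsilon$ for all $j<n$. Since $\psi\ge0$,

$$\frac12\ge\psi_{j_*}\ge\sum_{m=1}^{4n}D_{j_*-m}\ge\sum_{m=1}^{4n}\Big(\frac1{4n}-4\epsilon m\Big)\ge1-40\,\epsilon n^2 .$$

Hence $\gamma^2\le8000\,\epsilon^3$, and (16) yields $32000\,\epsilon^5T^2\ge1$. As $320<8^3$ and $32000<8^5$, the lower bounds in (i) and (ii) follow.

For (iii), Lemma 3(b) at $\ell=0$ gives $\mu\gamma^\alpha\le4\epsilon$, while (17) gives $\mu(2\epsilon)^\alpha>1/2$. Thus

$$8\epsilon\ge\Big(\frac{\gamma}{2\epsilon}\Big)^\alpha\ge(4\epsilon^2T)^{-\alpha},$$

which implies $(8\epsilon)^{2\alpha+1}T^\alpha\ge1$.

**Upper bound in (ii).** Here $\psi(x)=(x^+)^2/(\delta^2+x^2)\le1$, and $\psi'$ is $(2/\delta^2)$-Lipschitz. So

$$\omega_2(\gamma)\le2\gamma^2/\delta^2=2\delta/\log T .$$

Since $\gamma\le\delta$, Theorem 2(ii) gives $\mathbb E\Phi(\tilde x_T)-\Phi^*\le C\delta$. The bounds $x^+-2\delta\le h(x)\le x^+$ imply $\Phi^*\le f^*$ and $U\le\Phi-\Phi^*+2NK\delta$, which completes this case.

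**Upper bound in (i).** This price function is unbounded, so we argue directly. We have $\gamma=\mu^{-2}$ and $T=\mu^3$. Let $B^2=\mathsf A_0[1+\|q(t)\|^2]$, which is finite by Lemma 1. By (7),

$$\mathsf A_0[\rho_t+\|\xi(t)\|]\le C\gamma B,\qquad\mathsf A_0[\|\xi(t)\|^2]\le C(\gamma^2B^2+1/T).$$

Sum (6) with $w$ a solution of (1). Since $\Phi(w)=f^*$ and $|R_t(w)|\le C\mu\|\xi(t)\|$,

$$\mathsf A_0[\Phi(y(t))-f^*]\le C(B/\mu+B^2/\mu^2). \tag{18}$$

Here $\Phi=f+\frac\mu{2N}\|g^+\|^2$. Assumption 3, applied at $P_{\mathcal G}(y(t))$, therefore gives

$$\Phi(y(t))-f^*\ge\frac\mu{4N}\|g^+(y(t))\|^2-C/\mu-C\rho_t .$$

Hence $\mu^2\mathsf A_0[\|g^+(y(t))\|^2]\le C(B+B^2/\mu)$. We also have

$$\|q(t)\|\le C\big(1+\mu\|g^+(y(t))\|+\mu\|\xi(t)\|\big),$$

so $B^2\le C(B+B^2/\mu)$. Thus $B\le C$ for large $T$.

Finally, $U\le\Phi-f^*+C/\mu$, and $U$ is convex and $C$-Lipschitz. By (18),

$$\mathbb EU(\tilde x_T)\le\mathsf A_0[U(y(t))+C\rho_t]\le C/\mu .\qquad∎$$

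**Remark 1.** The penalty in Theorem 3(ii) behaves like $(x^+)^3/(3\delta^2)$ near zero and like the exact penalty far from zero. Using it requires no extra variables or messages. It lowers the number of iterations needed for accuracy $\epsilon$ from order $\epsilon^{-3}$ to $O(\epsilon^{-5/2}\sqrt{\log(1/\epsilon)})$.

**Remark 2.** In Theorem 3, $\psi$ and $\gamma$ may depend on $T$ but are constant during a run. The lower bounds do not cover schemes that pause for a growing number of consensus rounds. We do not know whether the logarithms in Theorems 2(ii) and 3(ii) are necessary.

## IV. Conclusion

When a penalty is evaluated at locally tracked constraint values, its shape determines both whether the algorithm converges and how fast. Differentiability is necessary and sufficient for convergence on all problems, which rules out exact penalties. The cost of tracking is a first difference of the price function on switching networks and, up to a logarithm, a second difference on fixed networks. As a result, the quadratic penalty is optimal on switching networks, while on fixed networks a locally cubic penalty attains the optimal exponent $2/5$.
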